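# A Square-Root Depth Threshold for Incidence Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An inhomogeneous incidence layer acts on a node-edge-face-… tensor of order $D$ using only $2^D$ pooling operations. On the complete simplicial complex, two such layers produce every equivariant linear map between face features. The tensor also holds features of chains of incident faces, and on these the equivariant maps form a space of dimension at least $D!$. We ask how fast a stack of layers fills this space. For exact representation, we determine the depth for every pair of feature types up to a constant factor. It is logarithmic from faces to full chains, and linear in $D$ between full chains. Approximation needs far less depth and has a threshold at order $\sqrt D$. Below the threshold, a stack spans a vanishing fraction of the space. Above it, a stack spans almost all of the space and approximates every bounded equivariant map in mean square. The optimal error at depth $L<D/2-1$ is then $\exp(-\Theta(L\log(L/\sqrt D)))$. The square root comes from the longest monotone subsequence of a random permutation.

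## 1 Introduction

Geometric data can be stored in a tensor with one dimension for nodes, one for edges, one for triangles, and so on. Albooyeh et al. (2019) call this an I-TENSOR. They process it with the I-LAYER, which pools over each subset of the dimensions and broadcasts the result back to the non-zero entries. The alternative is the homogeneous H-LAYER, which acts on a node-node-…-node tensor and contains all linear maps that commute with permutations of the nodes.

Albooyeh et al. prove that two I-LAYERS recover the H-LAYER on features of undirected faces. They also find that the I-LAYER creates something new, such as features of node-triangle pairs that are not sums of node features and triangle features. This raises a question: *how many layers does it take to exhaust the new features, and how much is lost by stopping early?*

We answer both parts. We first give a formula, tight up to a constant factor, for the depth needed to obtain all equivariant maps from one type of feature to another. It shows that the features generated from face attributes keep growing until depth $\log_2D+O(1)$.

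We then turn to the full space of equivariant maps on the I-TENSOR. Spanning it takes $\Theta(D)$ layers, as many as a sorting network needs to permute $D$ indices by adjacent swaps. Our main result is that almost all of this depth is spent on a negligible part of the space: $\Theta(\sqrt D)$ layers are necessary and sufficient for the rest. The saving comes from layers that pool about $\sqrt D$ consecutive dimensions at once. Table 1 collects the results.

**Table 1:** Number of linear I-LAYERS needed for all equivariant maps. A flag is a chain of $D$ incident faces.

| INPUT → OUTPUT | ACCURACY | LAYERS | SOURCE |
|---|---|---|---|
| face → face | exact | $\le 2$ | Albooyeh et al. |
| face of size $m\le (D+1)/2$ → flag | exact | $\log_2m+O(1)$ | Theorem 3.1 |
| $k$ faces of well-separated sizes → $k'\ge k$ faces | exact | $\Theta(k\log(2k'/k))$ | Theorem 3.1 |
| flag → flag | exact | $\Theta(D)$ | Theorem 3.1 |
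| flag → flag | any fixed mean-square error in $(0,1)$ | $\Theta(\sqrt D)$ | Theorem 4.1 |

## 2 Related Works

The I-LAYER is the layer of Hartford et al. (2018), restricted to the sparsity pattern of an incidence structure. The H-LAYER is due to Maron et al. (2018). The closest result to ours is the two-layer theorem of Albooyeh et al. (2019, Theorem 4.1), which concerns maps between face features. Pacini et al. (2024) show that the separation power of non-linear equivariant networks stabilizes at some finite depth. We study linear spans and determine the depth.

Our pooling operations are averages over permutations of intervals. Products of such averages, and their link to planar networks, appear in the study of immanants (Goulden & Jackson, 1992; Stembridge, 1991). Recent work asks which Kazhdan–Lusztig basis elements are a single such product (Parisi et al., 2026). We are not aware of earlier results on the fraction of the algebra spanned at a given parallel depth.

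Several tools are borrowed. Our constructions use corner cutting (Goodman & Micchelli, 1988), bidiagonal factorization (Fomin & Zelevinsky, 2000) and odd-even transposition sort (Knuth, 1973). Our lower bounds use the path-switching argument of Lindström (1973) and Gessel & Viennot (1985). Decomposing along nested subgroups is familiar from the Schur transform (Bacon et al., 2006), and the first-moment bound on monotone subsequences goes back to Hammersley (1972).

## 3 Depth for Exact Representation

Write $[n]=\{1,\dots,n\}$. Following Albooyeh et al., we work with the complete complex: there are $N>D$ nodes, and every non-empty set of at most $D$ nodes is a face. The non-zero entries of the I-TENSOR are indexed by the *flags* $F_1\subset\dots\subset F_D$, with $|F_i|=i$. Let $U$ be the space of real functions on flags. Equivariance always refers to the node permutations $S_N$.

**Definition 1 (Feature type).** For $C\subseteq[D]$, the space $U_C$ of features of type $C$ consists of the functions that depend only on $(F_i)_{i\in C}$. The *blocks* of $C$ are the $|C|+1$ intervals obtained by cutting $[N]$ after each element of $C$.

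For example, edge features have type $\{2\}$, and node-triangle features have type $\{1,3\}$.

Pooling over the dimensions outside $C$ and broadcasting back is a constant multiple of the orthogonal projection $\Pi_C$ onto $U_C$. An I-LAYER is therefore a map $Y\mapsto\sum_C\Pi_CY\Theta_C$, where the matrices $\Theta_C$ mix channels. With one input channel, one output channel and any number of hidden channels, $L$ linear I-LAYERS compute exactly the maps in

$$\mathcal W_L=\operatorname{span}\{\Pi_{C_L}\cdots\Pi_{C_1}: C_1,\dots,C_L\subseteq[D]\}.$$

These spaces are closed under transposition. They increase with $L$, since $\Pi_{[D]}$ is the identity.

**Definition 2 (Depth).** For non-empty $A,B\subseteq[D]$, let $d(A,B)$ be the least $L$ such that every equivariant linear map $U_A\to U_B$ is the restriction of a member of $\mathcal W_L$.

### 3.1 Word Interpretation

An ordering $v=(v_1,\dots,v_N)$ of the nodes determines the flag $F_i=\{v_1,\dots,v_i\}$. So $U_C$ is the space of functions of $v$ that are invariant under the group $S_C$ of permutations of positions within the blocks of $C$. The map $\Pi_C$ averages over $S_C$.

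Fix an input type $A$ with $r$ blocks. Let $c_0\in[r]^N$ be the sorted word that has letter $i$ throughout the $i$-th block. Each rearrangement $c$ of $c_0$ defines an equivariant map $T_c$ from $U_A$ to functions of $v$:

$$(T_cx)(v)=x\big(\{v_p:c_p\le1\},\ \dots,\ \{v_p:c_p\le r-1\}\big).$$

An equivariant map is determined by its output at one ordering. At that ordering, the maps $T_c$ read off each chain of type $A$ exactly once. Hence they form a basis, and we identify $T_c$ with $c$. Under this identification:

- the unprocessed input is $c_0$;
- $\Pi_C$ shuffles the letters uniformly within each block of $C$;
- the equivariant maps $U_A\to U_B$ are spanned by the vectors $\Pi_Bc$.

Thus $d(A,B)$ is the least $L$ for which $\mathcal W_Lc_0$ contains every $\Pi_Bc$.

### 3.2 How many layers are needed?

**Theorem 3.1 (Depth between feature types).** *Let $A,B\subseteq[D]$ be non-empty, with $r$ and $s$ blocks respectively. Let $\alpha_1\ge\dots\ge\alpha_r$ be the block sizes of $A$, and put*

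$$\Lambda=\sum_{i=2}^r\big\lfloor\log_2\big(1+\min(\alpha_i,\,s/r)\big)\big\rfloor .$$

*Then:*

*(a) if $r\le s$, then $\Lambda/2\le d(A,B)\le60\Lambda$;*

*(b) $|d(A,B)-d(B,A)|\le1$;*

*(c) $d(\{m\},[D])\le\lceil\log_2m\rceil+1$, and if $2m\le D+1$ then $d(\{m\},[D])\ge\lfloor\log_2m\rfloor+1$.*

*Proof sketch.* Treat letters as vectors. One layer can insert a linear combination of two neighbouring letters between them, and two layers can exchange neighbouring runs of any length. Divide and conquer then gives the upper bounds. For the lower bounds, we antisymmetrize over $h$ output positions, which forces $h$ letters to follow disjoint paths through the layers. Any other letter crosses at most one of these paths per layer. Nesting such barriers like the marks on a ruler makes their delays add. See Appendix A.2.

Suppose the input has one attribute for faces of each size. By (c), the space of generated features stops growing at a depth between $\lfloor\log_2(D+1)\rfloor$ and $\lceil\log_2D\rceil+1$. For graphs two layers suffice, and for $D\ge7$ they do not.

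The lower bounds also apply to networks with biases and differentiable pointwise activations that compute a linear map exactly. At the zero input every hidden channel is constant across flags, so the derivative of the network there belongs to $\mathcal W_L$.

## 4 Depth for Approximation

Let $\mathcal E$ be the algebra of all equivariant linear maps $U\to U$. A flag is the same as a tuple of $D$ distinct nodes, so $\mathcal E$ is the part of the unrestricted H-LAYER that maps off-diagonal entries to off-diagonal entries. It contains the $D!$ permutations of the tuple. For $A=B=[D]$ we have $\Lambda=D$, so spanning $\mathcal E$ takes $\Theta(D)$ layers.

### 4.1 Mean-Square Error

Let $\|T\|_2^2=\operatorname{tr}(T^\top T)/\dim U$. This is the expected square of an output entry when the input entries are independent standard Gaussians.

**Definition 3 (Error and deficit).** The worst error and the missing fraction of dimensions at depth $L$ are

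$$\varepsilon_L=\max_{T\in\mathcal E,\ \|T\|_{\rm op}\le1}\ \min_{X\in\mathcal W_L}\|T-X\|_2,\qquad \delta_L=1-\frac{\dim\mathcal W_L}{\dim\mathcal E}.$$

Both lie in $[0,1]$. An error of $1$ means that, for some target, no network does better than outputting zero.

### 4.2 Expressiveness

**Theorem 4.1 (Square-root threshold).** *There are absolute constants $K$ and $D_0$ such that, for all $N>D\ge D_0$:*

*(a) if $L\le\sqrt D/200$, then $\varepsilon_L^2$ and $\delta_L$ are at least $1-e^{-\sqrt D}$;*

*(b) if $L\ge K\sqrt D$, then $\varepsilon_L^2$ and $\delta_L$ are at most $\big(K\sqrt D/(2L)\big)^{L/K}$;*

*(c) if $\sqrt D\le L\le D/2-1$, then $\varepsilon_L^2\ge\big(\sqrt D/(10L)\big)^{4L}$.*

*In particular, $\log(1/\varepsilon_L)=\Theta\big(L\log(L/\sqrt D)\big)$ for $K\sqrt D\le L\le D/2-1$.*

*Proof sketch.* Decompose $U$ under permutations of an interval $I$ of positions. Almost all of the dimension lies in Young diagrams with $O(\sqrt{|I|})$ rows. On that part, the interval behaves like a word with only $O(\sqrt{|I|})$ different letters, and it can be split in half with that many layers. Summing $\sqrt D+\sqrt{D/2}+\cdots$ gives the threshold. To get the sharp rate in (b), we adapt the splitting points to the intervals with unusually many rows.

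For (a), a layer that pools many more than $\sqrt D$ consecutive dimensions lies in a small ideal, and the other layers move letters too slowly. Statement (c) uses one barrier from the proof of Theorem 3.1. See Appendix A.3.

## Conclusion

The two-layer theorem for face features is one case of a general depth law for I-LAYERS. Exact representation takes between constant and linear depth, depending on the feature types. In mean square, the whole equivariant algebra becomes available at depth of order $\sqrt D$.

These results concern the complete complex and place no limit on channels or weights. The constants are not optimized, and we make no claim about approximation by non-linear networks. We do not know whether the transition in Theorem 4.1 occurs at a single constant multiple of $\sqrt D$.

## A Proofs

### A.1 Operations on an Interval

Let $I\subseteq[D]$ be an interval, and let $S_I$ be its symmetric group. For a partition $\nu$ of $I$ into intervals, let $\pi_\nu\in\mathbb R[S_I]$ be the average of the permutations that preserve each part. Let $\mathcal W_L(I)$ be the span of the products of $L$ such averages.

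On $U$, each $\pi_\nu$ acts as some $\Pi_C$, so $\mathcal W_L(I)$ acts as a subspace of $\mathcal W_L$. Operations on disjoint intervals can be performed in parallel, in the same layers.

The *content* of a word records how often each letter occurs. All our operations preserve content. We say that $y$ is *reached from $x$ in $L$ layers* if $y\in\mathcal W_L(I)x$.

Identify the letters with a basis $b_1,\dots,b_r$ of $\mathbb R^r$, and words on $I$ with tensors. For a list $u=(u_1,\dots,u_q)$ of vectors, let

$$V(u)=\operatorname{span}\Big\{u_1^{\otimes n_1}\otimes\dots\otimes u_q^{\otimes n_q}: n_i\ge0,\ \textstyle\sum_i n_i=|I|\Big\}.$$

The space $V(b_1,\dots,b_r)$ is spanned by the sorted words, one for each content. So a vector of a single content that lies in the span of $\mathcal W_L(I)V(b_1,\dots,b_r)$ is reached from its sorted word in $L$ layers.

**Lemma 1.** *Form $u'$ from $u$ by inserting, between each two consecutive entries, one linear combination of them, and then deleting any entries. Then $V(u')\subseteq\operatorname{span}\mathcal W_1(I)V(u)$.*

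*Proof.* We have $(\lambda x+\mu y)^{\otimes n}=\sum_k\binom nk\lambda^k\mu^{n-k}\,\pi(x^{\otimes k}\otimes y^{\otimes(n-k)})$, where $\pi$ averages over all permutations of the $n$ positions. Apply this to the intervals occupied by the inserted vectors, which are disjoint. Deleting an entry amounts to taking its exponent to be zero. ∎

**Lemma 2.** *Let $y$ have a single content with at most $r$ different letters. Suppose $\pi_\nu y=y$ for some $\nu$ with at most $r$ parts. Then $y$ is reached from its sorted word in $2r-2$ layers.*

*Proof.* Up to rescaling, multiplying a list of $r$ vectors by a bidiagonal matrix is an operation of Lemma 1. Every $r\times r$ matrix with all minors positive is a product of $r-1$ lower bidiagonal matrices, a diagonal matrix, and $r-1$ upper bidiagonal matrices (Fomin & Zelevinsky, 2000, Theorem 13, after grouping the elementary factors).

Hence $u_1^{\otimes n_1}\otimes\dots\otimes u_r^{\otimes n_r}$ lies in the span of $\mathcal W_{2r-2}(I)V(b_1,\dots,b_r)$ for a non-empty open set of lists $u$. This tensor is polynomial in $u$, so the same holds for every $u$. Take the $n_i$ to be the sizes of the parts of $\nu$. By polarization, these tensors span the range of $\pi_\nu$. ∎

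**Lemma 3.** *If a word is cut into $q$ constant pieces, then any rearrangement of the pieces is reached in $2q$ layers.*

*Proof.* Lemma 2 with $r=2$ exchanges two adjacent pieces in two layers. Odd-even transposition sort realizes any permutation of $q$ items in $q$ rounds of disjoint adjacent exchanges. ∎

A *run* is a maximal constant piece of a word. If letter $i$ has $n_i$ runs in $c$, put $\Phi(c)=\sum_i\lceil\log_2(1+n_i)\rceil$. This is the total number of binary digits of the $n_i$.

**Lemma 4.** *Every word $c$ on $I$ is reached from $\operatorname{sort}(c)$ in $10\,\Phi(c)$ layers.*

*Proof.* We use induction on the length. Suppose $c$ has $h\ge2$ different letters, since otherwise it is sorted. Mark the $\lceil n_i/2\rceil$-th run of each letter that occurs. Write $c=c'wc''$, where $w$ is the $\lceil h/2\rceil$-th marked run.

In each of $c'$ and $c''$, at least $h/2$ of these letters have at most $\lfloor n_i/2\rfloor$ runs. So $\Phi(c')$ and $\Phi(c'')$ are at most $\Phi(c)-h/2$. By Lemma 3, the word $\operatorname{sort}(c')\,w\operatorname{sort}(c'')$ is reached from $\operatorname{sort}(c)$ in $2(2h+1)\le5h$ layers. Now apply the induction hypothesis to the two sides in parallel. ∎

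### A.2 Proof of Theorem 3.1

For $r\le s$, put $\ell_i=\lfloor\log_2(1+\min(\alpha_i,s/r))\rfloor$. Then $\ell_1\ge\dots\ge\ell_r\ge1$, and $\Lambda=\sum_{i\ge2}\ell_i\ge r-1$.

#### A.2.1 Upper bounds

Let $a=\max A$ and $b=\max B$. Fix a rearrangement $c$ of $c_0$. Let $c'$ be its restriction to $[b]$, and let $j$ be the number of positions of $c'$ holding a letter smaller than $r$. Starting from $c_0$, perform four steps.

1. Bring these $j$ letters to the front in sorted order, followed by the other letters in sorted order. This involves only $[a]$ and takes $4(r-1)$ layers by Lemma 3. It takes none if $r=2$.
2. Apply $\Pi_{[j]}$. This takes one layer, or none if $j=a$.
3. On $[b]$, apply an operator that takes $\operatorname{sort}(c')$ to the average of $c'$ over the blocks of $B$.
4. Apply $\Pi_B$. This takes one layer, or none if $B=[D]$.

After step 2, the words with exactly $j$ letters smaller than $r$ in $[b]$ all begin with $\operatorname{sort}(c')$, and they have positive total weight. Every other word has more than $j$ such letters in $[b]$. Steps 3 and 4 preserve this count.

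The result is therefore a positive multiple of $\Pi_Bc$, plus a combination of vectors $\Pi_B\hat c$ with larger $j$. By downward induction on $j$, the results span all the $\Pi_Bc$. It remains to bound the cost of step 3.

**Statement (a).** Divide the blocks of $B$ inside $[b]$ into at most $\lceil s/r\rceil$ groups of at most $r$ consecutive blocks. Let $\tilde c$ be $c'$ sorted within each group.

The letter that occurs $\alpha_i$ times in $c_0$ has $n_i\le\min(\alpha_i,\lceil s/r\rceil)<2^{\ell_i+1}$ runs in $\tilde c$. So the indices $i\ge2$ contribute at most $2\Lambda$ to $\Phi(\tilde c)$. Moreover,

$$n_1\le1+\sum_{i\ge2}n_i\le\prod_{i\ge2}(1+n_i)\le2^{2\Lambda},$$

which gives $\Phi(\tilde c)\le5\Lambda$. Lemma 4 reaches $\tilde c$ in $50\Lambda$ layers. Lemma 2, applied to all groups in parallel, completes step 3 in $2r-2$ more. The four steps take at most $50\Lambda+6(r-1)+2\le60\Lambda$ layers.

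**Statement (c).** Here $r=2$, $a=m$ and $b=D$. We show that step 3 takes $L$ layers whenever $j\le2^L-1$.

Any two non-parallel vectors span $\mathbb R^2$. So $L$ applications of Lemma 1 turn $(b_1,b_2)$ into $(b_1,w_1,\dots,w_{2^L-1},b_2)$, where $w_i=y_ib_1+b_2$ and the $y_i$ are any distinct non-zero numbers. By continuity, the span of $\mathcal W_L([D])V(b_1,b_2)$ contains $\bigotimes_p(f(p)b_1+b_2)$ for every function $f$ that consists of at most $j$ constant pieces followed by zeros.

Write this tensor as $\prod_p(1+f(p)\xi_p)=\exp\sum_pf(p)\xi_p$. Here the commuting variable $\xi_p$ marks letter 1 at position $p$, and $\xi_p^2=0$. Take $f=\sum_{t=1}^jz_t\mathbf 1_{[q_t]}$, for any $q_1,\dots,q_j$. The coefficient of $z_1\cdots z_j$ is

$$\prod_{t=1}^j(\xi_1+\dots+\xi_{q_t}).$$

Taking differences in each $q_t$ gives every monomial $\xi_{q_1}\cdots\xi_{q_j}$, that is, every word with $j$ ones.

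The total cost is $\lceil\log_2(m+1)\rceil$ if $j=m$, and at most $1+\lceil\log_2m\rceil$ if $j<m$. Both are at most $\lceil\log_2m\rceil+1$.

#### A.2.2 Barriers

A *window* is a set of positions. Given $h_0,\dots,h_{H-1}\ge0$, define patterns of windows recursively. The pattern $R_H$ is empty. From left to right, $R_j$ consists of a copy of $R_{j+1}$, a window of size $h_j$, and another copy of $R_{j+1}$. Thus $R_0$ has $2^j$ windows at level $j$. We use the inner product in which words are orthonormal.

**Lemma 5.** *Place a copy of $R_0$ strictly between positions $p<p'$. Let $c$ be a rearrangement of $c_0$ with distinct letters within each window and with $c_p>c_{p'}$. Put $\varphi=\sum_g\operatorname{sgn}(g)\,gc$, where $g$ ranges over the permutations within windows. If $L\le\sum_j\lfloor h_j/2\rfloor$, then $\varphi$ is orthogonal to $\mathcal W_Lc_0$.*

*Proof.* The inner product $\langle\varphi,\Pi_{C_L}\cdots\Pi_{C_1}c_0\rangle$ is proportional to a signed count of *histories* $(g_1,\dots,g_L)$. A history has $g_t\in S_{C_t}$ and $g_L\cdots g_1c_0=gc$ for a window permutation $g$. This $g$ is unique, and the history has sign $\operatorname{sgn}(g)$.

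Name each letter occurrence by its final position $q$, and let $x_t(q)=(g_L\cdots g_{t+1})^{-1}(q)$ be its position after layer $t$. Define:

- $\beta_0(q)$ as its letter;
- $\beta_t(q)$, for $1\le t\le L$, as the index of the block of $C_t$ that contains both $x_{t-1}(q)$ and $x_t(q)$;
- $\beta_{L+1}(q)=q$.

Both $\beta_t$ and $\beta_{t+1}$ are non-decreasing functions of $x_t$. Hence

$$\beta_{t+1}(q)<\beta_{t+1}(q')\ \Longrightarrow\ \beta_t(q)\le\beta_t(q')\qquad(0\le t\le L).\tag{1}$$

Suppose two members $q,q'$ of one window have the same $\beta_t$ for some $t\in[L]$. Choose the largest such $t$, and then the lexicographically first such pair. Compose $g_t$ on the left with the transposition of $x_t(q)$ and $x_t(q')$. This leaves $x_t,\dots,x_L$ unchanged and exchanges the final letters at $q$ and $q'$. It is a sign-reversing involution, so these histories cancel.

In any remaining history, the members of each window have distinct values of $\beta_t$ for all $0\le t\le L+1$. By (1), they keep their order. We show that no such history exists.

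Let $\tau_j=\sum_{i\ge j}\lfloor h_i/2\rfloor$. We claim that if one of our copies of $R_j$ lies strictly between $q<q'$, then

$$\beta_t(q)<\beta_t(q')\quad\text{for all }t\ge\max(0,L+1-\tau_j).$$

This is clear for $j=H$. For the inductive step, let $t_0=L+1-\tau_{j+1}$. The induction hypothesis covers all $t\ge t_0$, so we may assume $t_0>0$ and $h=h_j\ge2$.

Let $z_1<\dots<z_h$ be the middle window. The hypothesis gives $\beta_{t_0}(q)<\beta_{t_0}(z_1)$ and $\beta_{t_0}(z_h)<\beta_{t_0}(q')$. Apply (1) repeatedly, using the strict order within the window at each step. For $1\le k\le\min(\lfloor h/2\rfloor,t_0)$ this gives

$$\beta_{t_0-k}(q)\le\beta_{t_0-k}(z_k)<\beta_{t_0-k}(z_{h+1-k})\le\beta_{t_0-k}(q'),$$

which proves the claim.

Since $L\le\tau_0$, the claim gives $\beta_1(p)<\beta_1(p')$. Then (1) gives $c_p\le c_{p'}$, a contradiction. ∎

#### A.2.3 Lower bounds

Place $p$, $p'$ and all window positions in different blocks of $B$. The words $gc$ then lie in different $S_B$-orbits, so $\langle\varphi,\Pi_Bc\rangle>0$. By Lemma 5,

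$$d(A,B)\ge1+\sum_j\lfloor h_j/2\rfloor.\tag{2}$$

**Statement (a).** Let $H=\ell_1$ and $k_j=\#\{i:\ell_i>j\}$, so that $k_0=r$. Put the letter that occurs $\alpha_i$ times into every window of each level $j<\ell_i$. It is used $2^{\ell_i}-1\le\min(\alpha_i,s/r)$ times. So there are enough copies of each letter, and at most $s$ positions are used.

Move two letters from the level-0 window to $p$ and $p'$, with the larger one at $p$. Fill the unused positions with the remaining letters. Now $h_0=r-2$ and $h_j=k_j$ for $j\ge1$, and (2) gives

$$d(A,B)\ge\sum_{j<H}\lfloor k_j/2\rfloor\ge\sum_{j<H}\frac{k_j-1}2=\frac\Lambda2.$$

**Statement (c).** Take $H=\lfloor\log_2m\rfloor$ and all $h_j=2$. Including $p$ and $p'$, each letter is used $2^H\le m\le N-m$ times, in a total of $2^{H+1}\le D+1$ positions. So (2) gives $d(\{m\},[D])\ge H+1$.

#### A.2.4 Proof of statement (b)

Let $L=d(A,B)$. Then $\Pi_B\mathcal W_L\Pi_A=\Pi_B\mathcal E\Pi_A$. Transposing gives $\Pi_A\mathcal W_L\Pi_B=\Pi_A\mathcal E\Pi_B$. Restricting to $U_B$ shows that $d(B,A)\le L+1$. The reverse inequality follows by symmetry. ∎

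### A.3 Proof of Theorem 4.1

We now take $A=[D]$. The word $c_0$ consists of $1,\dots,D$, followed by $N-D$ copies of $D+1$. The algebra $\mathcal E$ is identified with the combinations of words that are symmetric in the last $N-D$ positions. The coefficients of $T$ are the entries of one row of its matrix, so $\|T\|_2$ is the norm in which words are orthonormal.

#### A.3.1 Young diagrams

The irreducible representations of a symmetric group are indexed by Young diagrams, which we call *shapes*. A *word module* is the span of the words of one content $\gamma$. We use three standard facts (Sagan, 2001; Greene, 1974).

- **Young's rule.** The multiplicity $K_{\lambda\gamma}$ of the shape $\lambda$ in a word module is positive exactly when $\lambda$ dominates the decreasing rearrangement of $\gamma$. In particular, $\pi_\nu$ is non-zero in the shape whose rows are the part sizes of $\nu$. Twisting by the sign shows that the antisymmetrizer of $h$ positions is non-zero exactly in the shapes with at least $h$ rows.
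- **Littlewood–Richardson rule.** Suppose $I$ is the disjoint union of $I_1,\dots,I_n$, and the restriction of $\lambda$ to $\prod_jS_{I_j}$ contains $\lambda^1\otimes\dots\otimes\lambda^n$. Then $\lambda$ has at most as many rows as the $\lambda^j$ have in total.
- **RSK correspondence.** The dimension of the $\lambda$-component of a word module is the number of its words with RSK shape $\lambda$. The number of rows of that shape is the length of the word's longest strictly decreasing subsequence. Also, $K_{\lambda\gamma}^2$ counts the non-negative integer matrices with row and column sums $\gamma$ and RSK shape $\lambda$. For such a matrix, $\lambda_1+\lambda_2$ is the largest sum of entries covered by two weakly increasing chains of cells.

In a uniformly shuffled word, $y$ given positions are strictly decreasing with probability at most $1/y!$. So in a word module on $n$ positions, the shapes with at least $y$ rows occupy a fraction of the dimension of at most

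$$\binom ny\frac1{y!}\le\frac{n^y}{(y!)^2}\le\Big(\frac{e^2n}{y^2}\Big)^y.\tag{3}$$

Let $Q_I^r\in\mathbb R[S_I]$ be the central projection onto the shapes with at most $r$ rows. Projections of nested or disjoint intervals commute.

#### A.3.2 Proof of statement (a)

Let $q=\lceil6\sqrt D\rceil$ and $k=3q\le21\sqrt D$. Call $\Pi_C$ *wide* if some block of $C$ contains at least $k$ positions of $[D]$. Let $\mathcal J\subseteq\mathcal E$ be the two-sided ideal of maps whose range contains only $S_N$-shapes with $\lambda_1+\lambda_2\ge N-D+k$.

**Products with a wide factor.** A function in the range of a wide $\Pi_C$ is symmetric in $k$ positions of $[D]$, and also in the last $N-D$ positions. By Young's rule, $\Pi_C\in\mathcal J$. So every product with a wide factor lies in $\mathcal J$.

The dimension of $\mathcal J$ is the sum of $K_{\lambda\gamma}^2$ over the shapes above, where $\gamma=(1,\dots,1,N-D)$. We count the corresponding matrices.

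A matrix with row and column sums $\gamma$ is determined by its upper-left $D\times D$ part. This part is a partial permutation matrix, say with $D-i$ ones. There are at most $\binom Di^2(D-i)!\le D!\,D^i/(i!)^2$ of these.

The entries in the union of the last row and last column sum to $N-D+i$. So $\lambda_1+\lambda_2\ge N-D+3q$ requires either $i\ge q$, or an increasing subsequence of length $q$ in the partial permutation. By (3), and since $\sum_iD^i/(i!)^2\le e^{2\sqrt D}$,

$$\dim\mathcal J\le D!\Big(\sum_{i\ge q}4^{-i}+4^{-q}e^{2\sqrt D}\Big)\le3e^{-6\sqrt D}D!.$$

**Products without a wide factor.** Treat all positions beyond $D$ as the single position $D+1$. Each factor then moves a letter by less than $k$. So each of the letters $1,\dots,D$ has at most $2kL+1$ possible final positions. For large $D$, these products span a space of dimension at most

$$(2kL+1)^D\le(D/3)^D\le(e/3)^DD!.$$

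Together, the two bounds give $\dim\mathcal W_L\le e^{-\sqrt D}D!$ for large $D$. The $D!$ permutations of $[D]$ are orthonormal members of $\mathcal E$, which proves the bound on $\delta_L$. By Bessel's inequality, their projections onto $\mathcal W_L$ have average squared norm at most $e^{-\sqrt D}$. Each permutation has operator norm 1, so the bound on $\varepsilon_L^2$ follows. ∎

#### A.3.3 Proof of statement (b)

A *budgeted tree* splits $[D]$ recursively into two intervals until only singletons remain. Each node $I$ has a positive integer budget $r_I$, which is at most that of its parent. The *cost* of a tree is the largest sum of budgets along a path from the root to a leaf.

**Lemma 6.** *For a budgeted tree of cost $t$, the projection $P=\prod_IQ_I^{r_I}$ is a sum of terms $X\pi_\nu Y$. Here $X\in\mathcal W_{6t}([D])$, $Y\in\mathbb R[S_D]$, and $\nu$ has at most $t$ parts.*

*Proof.* By Young's rule, $Q_I^{r_I}$ is a sum of terms $Y\pi_\eta Y'$, where $Y,Y'\in\mathbb R[S_I]$ and $\eta$ has at most $r_I$ parts. Let $P_I$ be the product of the projections at the proper descendants of $I$, and let $t_I$ be the cost of the subtree at $I$. It suffices to prove that

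$$P_I\,\mathbb R[S_I]\,\pi_\nu\subseteq\mathcal W_{6t_I}(I)\quad\text{whenever $\nu$ has at most $r_I$ parts.}\tag{4}$$

This is clear at a leaf. Let $I$ have children $I'$ and $I''$, and write $r=r_I$. Let $c_\nu$ be the sorted word whose runs are the parts of $\nu$. The map $Y\pi_\nu\mapsto Yc_\nu$ is an isomorphism of left modules, so identities between words give identities between operators.

For $g\in S_I$, sort $gc_\nu$ separately on $I'$ and $I''$. By Lemma 3, the resulting word is reached from $c_\nu$ in $4r$ layers. Therefore

$$g\pi_\nu=(g'\pi_{\nu'}\otimes g''\pi_{\nu''})\,X\pi_\nu,\qquad X\in\mathcal W_{4r}(I),$$

where $g'\in S_{I'}$, $g''\in S_{I''}$, and $\nu',\nu''$ have at most $r$ parts.

Multiply on the left by $P_I$. The factor on $I'$ becomes $P_{I'}Q_{I'}^{r_{I'}}g'\pi_{\nu'}$, which is a sum of terms

$$(P_{I'}Y\pi_\eta)(\pi_\eta Y'\pi_{\nu'}),$$

where $\eta$ has at most $r_{I'}\le r$ parts. The first bracket lies in $\mathcal W_{6t_{I'}}(I')$ by induction. The second lies in $\mathcal W_{2r-2}(I')\pi_{\nu'}$ by Lemma 2. The same holds on $I''$, in parallel. The total depth is $6\max(t_{I'},t_{I''})+(2r-1)+(4r+1)=6t_I$, which proves (4). ∎

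Fix a real number $\kappa\ge9$. We will cover almost all of $U$ using trees of cost $O(\kappa\sqrt D)$.

**Profiles.** Call the intervals $(i2^k,(i+1)2^k]$ contained in $[D]$ *dyadic*. There are fewer than $2D$ of them, and any two are nested or disjoint. A *profile* $\rho$ assigns a number of rows $\rho_I\in[|I|]$ to each dyadic interval $I$. The elements

$$E_\rho=\prod_I\big(Q_I^{\rho_I}-Q_I^{\rho_I-1}\big)$$

are mutually orthogonal projections that sum to 1.

Call $I$ *heavy* if $\rho_I>\theta_I:=\kappa(D|I|)^{1/4}$. Call $\rho$ *good* if $\sum\rho_I\le\kappa\sqrt D$ for every family of disjoint heavy intervals. Let $Q$ be the sum of $E_\rho$ over the good profiles.

**Bad profiles are rare.** Let $M$ be any direct sum of word modules on $[D]$. Give the profile $\rho$ probability $\dim(E_\rho M)/\dim M$.

For disjoint intervals $I_1,\dots,I_n$, the restriction of $M$ to $\prod_jS_{I_j}$ is a direct sum of tensor products of word modules. Put $z=e/\kappa<1/2$, and note that $\theta_I\ge\kappa\sqrt{|I|}$. For integers $y_j>\theta_{I_j}$, (3) then gives

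$$\Pr[\rho_{I_j}\ge y_j\text{ for all }j]\le z^{2\sum_jy_j}.$$

Every bad profile satisfies such an event with $\sum_jy_j>\kappa\sqrt D$. A union bound gives

$$\frac{\dim(1-Q)M}{\dim M}\le z^{\kappa\sqrt D}\prod_I\Big(1+\sum_{y>\theta_I}z^y\Big)\le z^{\kappa\sqrt D}\exp\big(4D\,2^{-9D^{1/4}}\big)\le2z^{\kappa\sqrt D}=:\zeta.\tag{5}$$

**Each good profile has a cheap tree.** Fix a good $\rho$. For dyadic $I$, let $\mu(I)$ be the largest value of $\sum\rho_J$ over families of disjoint heavy intervals $J\subseteq I$. Then $\rho_I\le\theta_I+\mu(I)$, and $\mu$ vanishes on singletons.

If $I$ has halves $I'$ and $I''$, put mass $\mu(I)-\mu(I')-\mu(I'')\ge0$ on the gap between them. For any interval $J$, let $m(J)$ be the total mass on the gaps inside $J$. Then $m(I)=\mu(I)$ for dyadic $I$. Since $\rho$ is good, $m([D])\le\kappa\sqrt D$.

Any interval $J$ is a disjoint union of dyadic intervals, with at most two of each length. The sum of their values $\rho_I$ is at most

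$$r_J:=\big\lfloor13\kappa(D|J|)^{1/4}+m(J)\big\rfloor,$$

because $2/(1-2^{-1/4})<13$. By the Littlewood–Richardson rule, $Q_J^{r_J}E_\rho=E_\rho$ for *every* interval $J$.

Build a tree with these budgets by alternating two kinds of split. The first cuts at the middle, so that each child has at most $2/3$ of the length. The second cuts at a weighted median gap, so that each child has at most half of the mass. Both terms of $r_J$ decrease geometrically along every path, so the cost is $O(\kappa\sqrt D)$. The projection $P$ of this tree satisfies $PE_\rho=E_\rho$.

**Assembling the network.** Apply Lemma 6 to each good profile. It follows that $Q$ is a sum of terms $X\pi_\nu Y$, where the depth of $X$ and the number of parts of $\nu$ are both $O(\kappa\sqrt D)$. Since $Q=Q^\top$, for every $T\in\mathcal E$ the map $QTQ$ is a sum of terms

$$X\,\big(\pi_\nu YTY'^\top\pi_{\nu'}\big)\,X'^\top.$$

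The middle factor is one pooling operation followed by an equivariant map between two feature types with $O(\kappa\sqrt D)$ blocks. In Theorem 3.1(a) we always have $\Lambda\le r\log_2(1+s/r)\le s$. So by parts (a) and (b) of that theorem, the middle factor also has depth $O(\kappa\sqrt D)$. Hence there is an absolute constant $K_0\ge1$ such that

$$Q\mathcal EQ\subseteq\mathcal W_L\quad\text{whenever }L\ge K_0\kappa\sqrt D.$$

The space $U$ is a direct sum of regular representations of $S_D$, so (5) gives $\|1-Q\|_2^2\le\zeta$. For $\|T\|_{\rm op}\le1$,

$$\|T-QTQ\|_2^2=\|(1-Q)T\|_2^2+\|QT(1-Q)\|_2^2\le2\zeta.$$

Under left multiplication, $\mathcal E$ is also a direct sum of word modules, one for each content of the first $D$ positions. So $(1-Q)\mathcal E$ has dimension at most $\zeta\dim\mathcal E$. By transposition, the same holds for $\mathcal E(1-Q)$. These two spaces and $Q\mathcal EQ$ span $\mathcal E$, so $\delta_L\le2\zeta$.

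Finally, take $K=9K_0$ and $\kappa=L/(K_0\sqrt D)\ge9$. Then

$$2\zeta=4\Big(\frac e\kappa\Big)^{\kappa\sqrt D}\le\Big(\frac9{2\kappa}\Big)^{\kappa\sqrt D}\le\Big(\frac{K\sqrt D}{2L}\Big)^{L/K}.\qquad∎$$

#### A.3.4 Proof of statement (c)

Let $T$ exchange positions $1$ and $D$. Put $I=\{2,\dots,D-1\}$, $n=D-2$, $h=2L$ and $\bar Q=1-Q_I^{h-1}$.

By Young's rule, $\bar Q$ is a linear combination of elements $\operatorname{Alt}_Z g$, where $g\in S_I$ and $\operatorname{Alt}_Z$ antisymmetrizes a set $Z\subseteq I$ of size $h$. Apply Lemma 5 to the word $gTc_0$, with $p=1$, $p'=D$ and the single window $Z$. It shows that $\bar QT$ is orthogonal to $\mathcal W_L$. Since $\langle\bar QT,T\rangle=\|\bar QT\|_2^2$, we obtain

$$\varepsilon_L^2\ge\|\bar QT\|_2^2=\|\bar Q\|_2^2.$$

By RSK, the right-hand side is the probability that a uniform permutation of $n$ items has a decreasing subsequence of length $h$.

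Generate this permutation from $n$ independent uniform points in the unit square, and divide the square into an $h\times h$ grid. A decreasing subsequence of length $h$ exists if each antidiagonal cell contains exactly one point. Since $2\le h\le n\le h^2$ and $n\ge D/2$, this event has probability

$$\frac{n!}{(n-h)!}\,h^{-2h}\Big(1-\frac1h\Big)^{n-h}\ge\Big(\frac n{4eh^2}\Big)^h\ge\Big(\frac{\sqrt D}{10L}\Big)^{4L}.\qquad∎$$
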